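# Bilinear form tests without differentiability: the optimal rate of the chi-square approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the bilinear form statistics of Crudu and Osorio (2020) for nonlinear hypotheses are within $O(n^{-1/2})$ of their chi-square limit in Kolmogorov distance, under the null and under local alternatives. The objective function may be nondifferentiable and nonconcave, and its score may be discontinuous. An exactly solvable example shows that the rate is optimal for every number of restrictions.

## 1. Introduction

Our aim is to determine the accuracy of the chi-square approximation to bilinear form ($BF$) statistics when the objective function is not smooth. Extending Terrell (2002), Crudu and Osorio (2020) defined seven such statistics for extremum estimation and derived their chi-square limit under the null. Their theorem requires two derivatives, gives no rate and leaves local power open. Gárate et al. (2026) study invariance under the same smoothness. Yet none of the statistics contains a sample Hessian, so they also make sense for problems such as nonlinear quantile regression. For independent and identically distributed data, we replace differentiability by a continuity-in-mean condition of the type used by Huber (1967). We then bound the error of all seven statistics by $Cn^{-1/2}$, with no logarithmic factor and no Cramér condition.

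For Lipschitz or smoother scores, error bounds go back to Pfanzagl (1973); see also Anastasiou and Reinert (2020) and Shao and Zhang (2022). Vargas et al. (2013) expand the law of Terrell's statistic in smooth likelihood models. When the score jumps, the standardized estimator typically differs from its linearization by a term of order $n^{-1/4}$ (Kiefer, 1967; He and Shao, 1996). An argument that only bounds this remainder cannot give a better rate. The order $n^{-1/2}$ is known for certain scalar estimators (Reiss, 1974; Bentkus et al., 1997). For unrestricted linear models, De Angelis et al. (1993) expand the law of the least absolute deviations estimator, and Portnoy (2012) reaches $n^{-1/2}$ up to logarithms for regression quantiles. We know of no previous bound of order $n^{-1/2}$ for general vector estimating equations with discontinuous scores, even for the Wald statistic.

The proof shows that the large remainder is almost centered on the boundary of the rejection region. To control the empirical process at a random root, we adapt the randomized selection of McSherry and Talwar (2007) and its use in adaptive data analysis (Dwork et al., 2015; Jung et al., 2020). The centering comes from a leave-one-out argument, as in Bousquet and Elisseeff (2002); Franguridi et al. (2020) compute the related bias of regression quantiles. Lindeberg's replacement method then separates the remainder from the linear term.

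Section 2 states the results, Section 3 presents the example and Section 4 concludes. The proofs are in the appendices.

## 2. An error bound for bilinear form statistics

Let $w_1,\dots,w_n$ be independent copies of $w$, and let $\beta_0\in\mathbb R^p$ be the true parameter. We test
$$H_0:g(\beta_0)=0,$$
where $g:\mathbb R^p\to\mathbb R^q$, $1\le q\le p$, has Jacobian $G(\beta)$. Write $G=G(\beta_0)$. Let $\hat\beta_n$ and $\tilde\beta_n$ be the unrestricted and restricted estimators, and $\tilde\lambda_n$ the Lagrange multiplier.

The objective function $Q_n$ enters only through a Borel score $\psi(w,\beta)\in\mathbb R^p$. The role of its gradient is played by the set
$$\mathcal D_n(\beta)=\operatorname{conv}\Big\{n^{-1}\sum_{i}\psi(w_i,\beta'):|\beta'-\beta|\le 1/n\Big\}.$$
Here $|\cdot|$ is the Euclidean or operator norm. Fix $K\ge1$, and let $\mathcal U$ be the closed ball of radius $1/K$ around $\beta_0$. The model may depend on $n$, provided that the dimensions and the constants below do not.

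**A1.** There is $F(w)\ge1$ with $|\psi(w,\beta)|\le F(w)$ on $\mathcal U$. For every $k\ge0$ there is $K_k$ such that $\mathsf EF^k\le K_k$ and
$$\mathsf E\Big[F^k\sup_{\beta'\in\mathcal U,\ |\beta'-\beta|\le\delta}|\psi(w,\beta')-\psi(w,\beta)|\Big]\le K_k\delta,\qquad\beta\in\mathcal U,\ \delta>0.$$

**A2.** On $\mathcal U$, $|\mathsf E\psi(w,\beta)-A(\beta-\beta_0)|\le K|\beta-\beta_0|^2$. Also $\psi(w,\beta_0)=\Gamma\xi(w)$, where $\xi\in\mathbb R^{\bar p}$ has mean zero and identity covariance, and $|\xi|\le KF$. The matrices $-A$ and $B=\Gamma\Gamma^\top$ are symmetric with eigenvalues in $[1/K,K]$.

**A3.** On $\mathcal U$, $g$ is continuously differentiable and $|G(\beta)-G|\le K|\beta-\beta_0|$. The singular values of $G$ lie in $[1/K,K]$.

**A4.** For each $\delta>0$, $\mathsf P(|\hat\beta_n-\beta_0|+|\tilde\beta_n-\beta_0|>\delta)\le K'_\delta/\sqrt n$. There is a random vector $\tilde U_n$ such that, outside an event of probability at most $K/\sqrt n$, we have $g(\tilde\beta_n)=0$ and
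$$\operatorname{dist}(0,\mathcal D_n(\hat\beta_n))+\operatorname{dist}(\tilde U_n,\mathcal D_n(\tilde\beta_n))+|\tilde U_n-G(\tilde\beta_n)^\top\tilde\lambda_n|\le KV_n/n,\tag{1}$$
where, with $\xi_i=\xi(w_i)$,
$$V_n=1+n|\hat\beta_n-\beta_0|^2+n|\tilde\beta_n-\beta_0|^2+n^{-1}\Big|\sum_i\xi_i\Big|^2.$$

One may take $\xi=B^{-1/2}\psi(w,\beta_0)$; a longer vector $\xi$ weakens (1). When $Q_n$ is smooth, $\tilde U_n$ is its gradient at $\tilde\beta_n$.

Put $S=G(-A)^{-1}G^\top$, $\Omega=GA^{-1}BA^{-1}G^\top$ and $G^+=G^\top(GG^\top)^{-1}$. The statistics of Crudu and Osorio (2020) are
$$
\begin{aligned}
BF_1&=n\tilde\lambda_n^\top S\Omega^{-1}g(\hat\beta_n),\\
BF_2&=n\tilde U_n^\top G^+S\Omega^{-1}g(\hat\beta_n),\\
BF_3&=n\tilde U_n^\top G^+S\Omega^{-1}G(\hat\beta_n-\tilde\beta_n),
\end{aligned}
$$
the statistics $BF_4,BF_5,BF_6$ obtained from these by deleting $S\Omega^{-1}$, and
$$BF_7=n\tilde U_n^\top(\hat\beta_n-\tilde\beta_n).$$

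**Remark 1.** Let $Q_n$ be an average of locally Lipschitz functions whose gradients equal $\psi(w_i,\beta)$ for almost every $\beta$. The generalized gradient of $Q_n$ then lies in the closure of $\mathcal D_n(\beta)$. Hence local maximizers near $\beta_0$ satisfy (1) with right side zero, for suitable $\tilde U_n$ and $\tilde\lambda_n$ (Clarke, 1983, Theorems 2.5.1 and 6.1.1).

Under $H_0$ in a fixed model, global maximizers satisfy the first part of A4 if the parameter space is compact, the population maximizer is unique and the Lipschitz constant is square integrable. This follows from Markov's inequality and Example 19.7 and Corollary 19.35 of van der Vaart (1998).

We write $\chi^2_q(a)$ for a chi-square variable with noncentrality $a$.

**Proposition 1.** *Assume A1–A4 and $|g(\beta_0)|\le K/\sqrt n$, and put $\mu_n=\sqrt n\,\Omega^{-1/2}g(\beta_0)$, which is zero under $H_0$. Then*
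$$\sup_{x\in\mathbb R}\big|\mathsf P(BF_k\le x)-\mathsf P(\chi^2_q(|\mu_n|^2)\le x)\big|\le\frac C{\sqrt n},\qquad k=1,2,3.\tag{2}$$
*If $S=\Omega$, in particular if $B=-A$, then (2) also holds for $k=4,5,6,7$. The constant $C$ depends only on $\bar p$ and the constants in A1–A4.*

*The same bound holds for $W=ng(\hat\beta_n)^\top\Omega^{-1}g(\hat\beta_n)$ and $LM=n\tilde\lambda_n^\top S\Omega^{-1}S\tilde\lambda_n$. In all these statistics, $G$, $S$ and $\Omega$ may be replaced by estimates whose errors are at most $K(V_n/n)^{1/2}$ outside an event of probability at most $K/\sqrt n$.*

*Proof.* See Appendix A.

**Remark 2.** Quantile regression at level $\alpha$, with response $y$ and regression function $h(x,\beta)$, has score
$$\psi=\nabla_\beta h(x,\beta)\,(\alpha-1\{y<h(x,\beta)\}).$$
Suppose that the conditional density of $y$ is bounded and Lipschitz, uniformly in $x$. Suppose also that the first two derivatives of $h$ in $\beta$ have an envelope with all moments, and that $A$ and $B$ are nonsingular. Then A1 holds because the indicator changes within distance $\delta$ of $\beta$ only when $y$ falls in an interval of length proportional to $\delta$. Taylor's formula gives A2. This covers the nonlinear design simulated by Crudu and Osorio (2020) when it is fitted by least absolute deviations.

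**Remark 3.** The factor $V_n$ in (1) accommodates objective functions that are not averages. Consider GMM with $Q_n=-\frac12f_n^\top\Sigma^{-1}f_n$, where $f_n$ averages a moment function $f$ with $\mathsf Ef(w,\beta_0)=0$. Suppose that $f$ and its Jacobian $\dot f$ satisfy A1. Take $\psi=-\dot f_0^\top\Sigma^{-1}f$ with $\dot f_0=\mathsf E\dot f(w,\beta_0)$, and let $\xi$ span the centered entries of $f$ and $\dot f$ at $\beta_0$.

The gradient of $Q_n$ differs from the average score by $-(\dot f_n-\dot f_0)^\top\Sigma^{-1}f_n$. Apply Chebyshev's inequality to the average oscillations in A1 at dyadic radii $\delta\ge n^{-1/2}$. Outside an event of probability $O(n^{-1/2})$, both random factors are then $O((V_n/n)^{1/2})$ at consistent estimators as in A4. So (1) holds.

**Remark 4.** Estimating $A$ may require density estimation. If the matrix estimates in Proposition 1 have an additional error of at most $\varepsilon_n$, a nonrandom number, the bound becomes $C(n^{-1/2}+\varepsilon_n)$; see Appendix A.5. The statistics $BF_4$ and $BF_7$ contain no matrix to be estimated.

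The second result shows that (2) has the right order.

**Proposition 2.** *For every $q\ge1$, the model of Section 3 satisfies A1–A4, $H_0$ and $B=-A$. As $n\to\infty$ through odd values, for $k=1,\dots,7$,*
$$\liminf\sqrt n\,\sup_x|\mathsf P(BF_k\le x)-\mathsf P(\chi_q^2\le x)|\ge q\,3^{-(q+3)/2}\sqrt{2/\pi}.$$
*Moreover,*
$$\sqrt n\,(\mathsf EBF_k-q)\to-q\sqrt{2/\pi},\qquad\sqrt n\,\mathsf E(BF_k-LM)^2\to4q\sqrt{2/\pi}.$$

*Proof.* See Appendix B.

## 3. An exactly solvable example

### 3.1. Setup

Let $p=q$ and $g(\beta)=\beta$. Let the coordinates of $w$ be independent and uniform on $[-\frac12,\frac12]$, and take
$$Q_n(\beta)=-\frac2n\sum_{i=1}^n\sum_{j=1}^q|w_{ij}-\beta_j|.$$
Then $\psi_j=2\operatorname{sign}(w_j-\beta_j)$ and $B=-A=4I$. For odd $n$, $\hat\beta_n$ is the vector of sample medians. Also $\tilde\beta_n=0$ and $\tilde U_n=\tilde\lambda_n=2D/n$, where $D_j=\sum_i\operatorname{sign}(w_{ij})$.

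All seven statistics equal $\sum_jT_j$, where the $T_j=2D_j\hat\beta_{nj}$ are independent. Given $D_j$, the absolute value of the median is the order statistic of rank $(|D_j|+1)/2$ among $(n+|D_j|)/2$ uniform variables on $[0,\frac12]$. Hence
$$T_j\mid D_j\ \sim\ |D_j|\,\mathrm{Beta}\Big(\frac{|D_j|+1}2,\frac{n+1}2\Big),\qquad LM=\frac1n\sum_jD_j^2.\tag{3}$$

### 3.2. Comments on the example

By Proposition 2, $BF-LM$ has root mean square of exact order $n^{-1/4}$. The law of $BF$ is therefore much closer to its limit than its equivalence with $LM$ suggests.

The remaining error is not caused by atoms, since (3) gives $BF$ a continuous law. It already appears in the mean. Corrections of order $1/n$ designed for smooth likelihoods cannot remove it.

## 4. Concluding remarks

Bilinear form tests keep their chi-square calibration when the score is discontinuous. Their size and local power are approximated with error $O(n^{-1/2})$, uniformly over models that share the constants in A1–A4, and this order is attained. Only finitely many of the moments in A1 are used, their number depending on $\bar p$.

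Unlike the limit theorem of Crudu and Osorio (2020), which rests on high-level assumptions, our bound requires independent observations. Dependent data, growing dimension and overidentified GMM with discontinuous moment functions are not covered.

## Appendix A. Proof of Proposition 1

We may assume that $n$ is large. Constants $C$ and $O(\cdot)$ terms depend only on the quantities named in the proposition, and $C_k$ may also depend on $k$. We write $\|\cdot\|_k$ for the $L^k$ norm, $k\ge2$. Suprema and infima of Borel functions over Euclidean parameters are universally measurable, and we use completed measures.

### A.1. Reduction to a fixed point problem

Put $b^\circ=-nG^+g(\beta_0)$ and $y^\circ=\Gamma^\top B^{-1}Ab^\circ$, both of size $O(\sqrt n)$. Let $\beta(b)=\beta_0+(b^\circ+b)/n$, and let $\Pi$ be the projection onto the centered ball of radius $n^{2/3}$ in $\mathbb R^p$. Define
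$$X_i^0(b)=\psi(w_i,\beta(\Pi b))-\psi(w_i,\beta_0)-\mathsf E\psi(w,\beta(\Pi b)).$$
For $v=(b_1,b_2,l,a)\in\mathbb R^d$, $d=2p+q+\bar p$, set
$$X_i(v)=(X_i^0(b_1),X_i^0(b_2)),\qquad X=\sum_iX_i,\qquad m(v)=1+\frac{\min(|v|,n^{2/3})^2}n.$$
Let $\omega_i(v,r)=\sup_{|v'-v|\le r}|X_i(v')-X_i(v)|$, and let $\operatorname{osc}(v,r)$ be the same quantity for $X$. The $X_i$ are independent and centered. With $F_i=CF(w_i)$, A1 gives
$$|X_i|\le F_i,\qquad\mathsf E[F_i^k\omega_i(v,r)]\le\frac{C_kr}n,\qquad\mathsf E[F_i^k|X_i(0)|]\le\frac{C_k}{\sqrt n}.\tag{A.1}$$

We use Rosenthal's inequality for martingale differences $d_i$ (Burkholder, 1973):
$$\mathsf E\Big|\sum d_i\Big|^k\le C_k\,\mathsf E\Big(\sum\mathsf E[|d_i|^2\mid\text{past}]\Big)^{k/2}+C_k\sum\mathsf E|d_i|^k.$$
For fixed $v$ it gives
$$\|X(v)\|_k\le C_k(\sqrt n+|v|)^{1/2}.\tag{A.2}$$

**Lemma 1.** *Fix $k_0\ge0$ and let $0\le\varepsilon\le1$. Consider a joint law under which each $w_i$, given $w_1,\dots,w_{i-1}$, has a density $f_i$ with respect to the law of $w$, with $|f_i-1|\le\varepsilon F_i^{k_0}$. Under this law, for fixed $v$ and $r\ge1$,*
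$$\operatorname{osc}(v,r)\le C_*\varepsilon r+Z_r,\qquad Z_r\ge0,\qquad\|Z_r\|_k\le C_k\sqrt r,$$
*where $C_*$ does not depend on $k$.*

*Proof.* It suffices to take $k>2d$. Consider the points $v'$ of $v+\mathbb Z^d$ within distance $r+\sqrt d$ of $v$. By (A.1), the conditional means of the $X_i(v')-X_i(v)$ add up to at most $C_*\varepsilon r$ in norm.

Subtract these means. By Rosenthal's inequality, an increment of the resulting martingale field over a distance $\delta\ge1$ has $L^k$ norm at most $C_k\sqrt\delta$. Chain along the sublattices of mesh $2^j\le Cr$. At level $j$ there are $O((r/2^j)^d)$ links, so the maximum has norm at most
$$C_k\sum_j(r/2^j)^{d/k}2^{j/2}\le C_k\sqrt r.$$

The oscillation near a lattice point $v'$ is at most $\sum_i\omega_i(v',\sqrt d)$. This has norm at most $C_k$, by (A.1) and the same inequality. Its maximum over the $O(r^d)$ points has norm at most $C_kr^{d/k}\le C_k\sqrt r$. ∎

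Let $\hat y=y^\circ+\sum_i\xi_i$. Define $\hat v=(b_1,b_2,l,a)$ by $\beta(b_1)=\hat\beta_n$, $\beta(b_2)=\tilde\beta_n$, $l=n\tilde\lambda_n$ and $a=\hat y$. Write $\mathcal X(v)=\operatorname{conv}\{X(v'):|v'-v|\le2\}$.

Suppose that the relations in A4 hold and $|\hat v|\le n^{2/3}-2$. With $m=m(\hat v)$ we have $V_n\le Cm$, and A2–A4 give
$$n\tilde U_n=G^\top l+O(m),\qquad ng(\hat\beta_n)=Gb_1+O(m).\tag{A.3}$$
They also give some $\zeta=(\zeta_1,\zeta_2)\in\mathcal X(\hat v)$ with
$$
\begin{aligned}
\Gamma\hat y+\zeta_1+Ab_1&=O(m),&Gb_2&=O(m),\\
\Gamma\hat y+\zeta_2+Ab_2-G^\top l&=O(m),&a-\hat y&=0.
\end{aligned}
$$
This linear system in $\hat v$ has a bounded inverse. Writing its exact solution as $H\hat y+J\zeta$, we obtain
$$|H\hat y+J\zeta-\hat v|\le Cm(\hat v).\tag{A.4}$$

To check the bound on $|\hat v|$, repeat this computation with radius $n/(2K)$ in the definition of $\Pi$. Work on the event that both estimators are within $\delta_0$ of $\beta_0$. The right sides are then $O(\sqrt n+|\hat y|^2/n+\delta_0|\hat v|)$. For a small constant $\delta_0$, this yields
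$$|\hat v|\le C(\sqrt n+|\hat y|+|\hat y|^2/n+\sup|X|).$$
The right side has $L^3$ norm $O(\sqrt n)$, by (A.2) and Lemma 1 with $\varepsilon=0$, which also apply to this version of the field. Hence $|\hat v|\le n^{2/3}-2$, (A.3) and (A.4) hold on an event $\mathcal E$ of probability $1-O(n^{-1/2})$. From now on $\Pi$ has radius $n^{2/3}$.

Let $e(v)$ be the distance from $v$ to the subspace
$$\mathcal N=\{v:Gb_2=0,\ A(b_2-b_1)=G^\top l\}.$$
This subspace contains the range of $H$ and all vectors $J(\zeta_1,\zeta_1)$. The maps $R_1v=\Omega^{-1/2}Sl$ and $R_2v=\Omega^{-1/2}Gb_1$ agree on $\mathcal N$. Put $R=(R_1+R_2)/2$. Then
$$L:=RH=\Omega^{-1/2}G(-A)^{-1}\Gamma,\qquad LL^\top=I_q.$$
On $\mathcal N$, both $l$ and $b_1-b_2$ are linear functions of $Rv$. Therefore
$$e(J\zeta)\le C|\zeta_1-\zeta_2|,\qquad|l|+|b_1-b_2|+|Gb_1|\le C(|Rv|+e(v)).\tag{A.5}$$

Polarization gives
$$(R_1v)^\top R_2v=|Rv|^2-\tfrac14|(R_1-R_2)v|^2=|Rv|^2+O(e(v)^2).$$
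Combine this with (A.3), (A.5) and $Gb_2=O(m)$. On $\mathcal E$, each $BF$ statistic $T$ in the proposition satisfies
$$\big|nT-|R\hat v|^2\big|\le C_0\big(e(\hat v)^2+m^2+m|R\hat v|\big).\tag{A.6}$$
For $BF_7$, use $nBF_7=l^\top G(b_1-b_2)+O(m|b_1-b_2|)$. For $LM$ and $W$, (A.5) and (A.6) hold with $R=R_1$ and $R=R_2$ respectively.

Estimated matrices change $nT$ by $O((m/n)^{1/2}(|R\hat v|+e(\hat v)+m)^2)$, after removing an event of probability $O(n^{-1/2})$ from $\mathcal E$. This preserves (A.6), because $(m/n)^{1/2}(|\hat v|+m)\le Cm$.

Fix $\rho\ge0$; no constant below depends on it. Put $e_\rho=e^2/(\rho+e)$, with $0/0=0$. This function is 1-Lipschitz. For a large constant $C_1$, on $\mathcal E$,
$$\big||R\hat v|-\rho\big|>C_1(e_\rho(\hat v)+m)\ \Longrightarrow\ \operatorname{sign}(nT-\rho^2)=\operatorname{sign}(|R\hat v|-\rho).\tag{A.7}$$
Indeed, for $C_1\ge2$ the premise makes $\big||R\hat v|^2-\rho^2\big|$ at least as large as each of $C_1m|R\hat v|$, $C_1m^2$ and $C_1e^2/2$. For the last of these, consider $\rho\ge e$ and $\rho<e$ separately.

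### A.2. The field at an approximate root

Fix $M_0\ge1$ and $0<\eta\le1/(8M_0)$. For $c\in\mathbb R^d$ and a matrix $M$ with $|M|\le M_0$, put
$$\Phi(v)=c+MX(v)-v,\qquad\sigma(v)=\sup_{v'}\{|X(v')-X(v)|-\eta|v'-v|\}.$$
Let $v^*$ be the first minimizer of $|\Phi|$ in a fixed enumeration of $\mathbb Z^d$. Set $\tau=1+|\Phi(v^*)|+\sigma(v^*)$.

**Lemma 2.** *With constants that may depend on $M_0$ and $\eta$, but not on $c$ or $M$:*

(a) $\|\tau\|_k\le C_k$;

(b) $\|\operatorname{osc}(v^*,r)\|_k\le C_k\sqrt r$ *for* $r\ge1$;

(c) $\|X(v^*)\|_k\le C_k(\sqrt n+|c|)^{1/2}$;

(d) $|\mathsf EX(v^*)|\le C$.

*Proof.* For all $v$ and $v'$,
$$|\Phi(v')-\Phi(v)+v'-v|\le|v'-v|/8+M_0\sigma(v).\tag{A.8}$$

*A randomized root.* Let $N_1\ge d+1$ be an integer, chosen below to depend only on $d$, and let $\theta\ge1$. Given the data, draw $\bar v$ from the density $\pi$ proportional to
$$\varpi(v)=\max(1,|\Phi(v)|/\theta)^{-N_1}.$$
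Let $\pi_{-i}$ be the density obtained by deleting $X_i$. The ratio $\pi/\pi_{-i}$ lies between $(1+M_0F_i/\theta)^{-2N_1}$ and its reciprocal.

Given $\bar v$ and all other observations, the density of $w_i$ with respect to the law of $w$ is proportional to this ratio. For large $\theta$ it therefore differs from one by at most $CF_i^{2N_1}/\theta$. By averaging, the same bound holds given $\bar v,w_1,\dots,w_{i-1}$. Thus Lemma 1 applies conditionally on $\bar v$, at the point $\bar v$, with $\varepsilon=C/\theta$.

Choose $\theta_0\ge1$ so that this holds, with $\varepsilon\le1$ and $C_*\varepsilon\le\eta/4$, for all $\theta\ge\theta_0$. Splitting into dyadic shells gives
$$\sigma(\bar v)\le1+Z_1+\sum_{r=2,4,8,\dots}(Z_r-\eta r/4)_+.$$
Since $(Z-s)_+\le Z^4/s^3$, the term indexed by $r$ has $L^k$ norm at most $C_k/r$. Hence
$$\|\sigma(\bar v)\|_k\le C_k\quad\text{uniformly in }\theta\ge\theta_0.\tag{A.9}$$

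*Part (a).* Let $\mathcal G=\{v:M_0\sigma(v)\le\theta/8\}$. Suppose that $\mathcal G$ is nonempty and $t=\inf_{\mathcal G}|\Phi|\ge2\theta$. Pick $v_0\in\mathcal G$ with $|\Phi(v_0)|\le2t$.

By (A.8), $|\Phi(v)|\ge\max(t,\frac78|v-v_0|-3t)$ on $\mathcal G$. So $\int_{\mathcal G}\varpi\le C_dt^d(\theta/t)^{N_1}$, where $C_d$ depends only on $d$. Again by (A.8), $|\Phi|\le t/2$ on the ball of radius $t/8$ around $v_0+\Phi(v_0)$. On that ball $\varpi\ge(2\theta/t)^{N_1}$. Hence $\pi(\mathcal G)\le C_d'2^{-N_1}$, and we choose $N_1$ to make this less than $1/2$.

By (A.9), $\pi(\mathcal G)\ge1/2$ with probability at least $1-C_k\theta^{-k}$. On that event some $v_0\in\mathcal G$ has $|\Phi(v_0)|\le2\theta$. Applying (A.8) to a nearest lattice point gives $|\Phi(v^*)|\le C\theta$, and then $|v^*-v_0|\le C\theta$. Also
$$\sigma(v^*)\le2\sigma(v_0)+2\eta|v^*-v_0|\le C\theta.$$
Thus $\mathsf P(\tau>C\theta)\le C_k\theta^{-k}$ for all $k$ and all $\theta\ge\theta_0$.

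*Part (b).* Take $\theta=\theta_0\sqrt r$. If $\tau>\theta$, then $\operatorname{osc}(v^*,r)\le\eta r+\tau\le2\tau^2$. If $\tau\le\theta$, (A.8) shows that $\pi$ gives mass at least $1/C$ to the ball of radius $\theta$ around $v^*$. For $\bar v$ in this ball, $\operatorname{osc}(v^*,r)\le2\operatorname{osc}(\bar v,r+\theta)$. By Lemma 1,
$$\|\operatorname{osc}(\bar v,r+\theta)\|_k\le C_k\big((r+\theta)/\theta+\sqrt{r+\theta}\big)\le C_k\sqrt r.$$

*Part (c).* We have $|X(v^*)|\le|X(c)|+\eta|v^*-c|+\tau$ and $|v^*-c|\le M_0|X(v^*)|+\tau$. Hence $|X(v^*)|\le2|X(c)|+4\tau$, and (A.2) applies.

*Part (d).* Define $\Phi_{-i}$, $v^*_{-i}$ and $\tau_{-i}$ with $X_i$ deleted. They are independent of $w_i$, and the proof of (a) applies to them. By minimality,
$$|\Phi_{-i}(v^*)|\le|\Phi(v^*_{-i})|+M_0F_i\le\tau_{-i}+2M_0F_i.$$
So (A.8) for $\Phi_{-i}$ gives $|v^*-v^*_{-i}|\le C\tau_{-i}F_i$. Since $\mathsf EX_i(v^*_{-i})=0$, splitting according to $j\le F_i<j+1$ and using (A.1) yields
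$$|\mathsf EX_i(v^*)|\le\sum_{j\ge1}j^{-3}\,\mathsf E\big[F_i^3\,\omega_i(v^*_{-i},C(j+1)\tau_{-i})\big]\le\frac Cn.$$
Summing over $i$ proves (d). ∎

### A.3. An independent linear term

For $z\in\mathbb R^q$, put $\nu(z)=|z|$ if $q\ge2$ and $\nu(z)=z$ if $q=1$. Fix $\varsigma\in\{-1,1\}$ and define
$$\ell(v)=\varsigma(\nu(Rv)-\rho)-C_1e_\rho(v).$$
This function has Lipschitz constant at most $L_0=|R|+C_1$. With $\Lambda=2L_0+2$, set
$$Y(y)=\inf_{v\in\mathbb R^d,\ \zeta\in\mathcal X(v)}\frac{\ell(v)+\Lambda|Hy+J\zeta-v|}{m(v)}.$$
The function $Y$ is finite and $C$-Lipschitz in $y$. By (A.4), there is a constant $s_0$ such that, on $\mathcal E$,
$$\varsigma(\nu(R\hat v)-\rho)\le C_1(e_\rho(\hat v)+m(\hat v))\ \Longrightarrow\ Y(\hat y)\le s_0.\tag{A.10}$$
Let $N=2\bar p+8$.

**Lemma 3.** *Let $y$ be independent of the data, with a continuously differentiable density $f$ satisfying*
$$f(y)+\sqrt n\,|\nabla f(y)|\le Cn^{-\bar p/2}(1+|y|/\sqrt n)^{-N}.$$
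*Then, for all $s\in\mathbb R$,*
$$\big|\mathsf P(Y(y)\le s)-\mathsf P(\varsigma(\nu(Ly)-\rho)\le0)\big|\le C(1+|s|)^3/\sqrt n.$$

*Proof.* We may assume $|s|\le n^{1/6}$. Write $y=y_0+rL^\top u$ with $Ly_0=0$. If $q\ge2$, $u$ is a unit vector and $r>0$. If $q=1$, $u=1$ and $r\in\mathbb R$. Fix $y_0$ and $u$.

*The crossing point.* Put $h=HL^\top u$, so that $Rh=u$. Apply Lemma 2 with
$$c=Hy_0+\rho h,\qquad M=(I-hu^\top R)J,$$
and with a small constant $\eta$ specified below. Define
$$z^*=RJX(v^*),\qquad r^*=\rho-u^\top z^*,\qquad t=r-r^*,\qquad v_t=v^*+th.$$
These definitions give
$$v_t=Hy+JX(v^*)-\Phi(v^*).\tag{A.11}$$
Hence, for every $v$ and $\zeta\in\mathcal X(v)$,
$$\big||Hy+J\zeta-v|-|v-v_t|\big|\le\eta|J|(|v-v_t|+|h||t|)+C\tau.$$

Let $\Xi$ be the infimum of $\ell(v)+\Lambda|Hy+J\zeta-v|-sm(v)$ over these pairs. Since $m$ is positive and bounded, $\Xi<0$ implies $Y(y)\le s$, and $\Xi>0$ implies $Y(y)>s$. The function $sm$ is $2n^{-1/6}$-Lipschitz. For small $\eta$ and large $n$ we therefore have
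$$|\Xi-\ell(v_t)|\le|t|/4+C\tau+|s|m(v^*).\tag{A.12}$$
The upper bound follows by taking $v=v_t$. For the lower bound, the total coefficient of $|v-v_t|$ is $\Lambda(1-\eta|J|)-L_0-2n^{-1/6}\ge0$.

Put $\bar x=|X(v^*)|+\tau$. By (A.11),
$$Rv_t=ru+z^*+O(\tau),\qquad u^\top(ru+z^*)=\rho+t,\qquad e(v_t)=e(v^*)\le C\bar x.$$
For $q\ge2$ we also have
$$0\le|ru+z^*|-(\rho+t)\le|t|/4+C\bar x^2/(\rho+\bar x).$$
To see this, note that the difference is at most $2|z^*|$. This suffices when $|z^*|\ge\rho/16$ or $|t|\ge\rho/2$. In the remaining case it is at most $|z^*|^2/\rho$, with $|z^*|<\rho/16$.

Thus $|\Xi-\varsigma t|\le(|t|+\delta)/2$, where
$$\delta=C(\tau+|s|m(v^*)+\delta'),\qquad\delta'=\begin{cases}e_\rho(v^*),&q=1,\\ \bar x^2/(\rho+\bar x),&q\ge2.\end{cases}$$
The events $Y(y)\le s$ and $\varsigma(r-r^*)\le0$ therefore agree unless $|r-r^*|\le\delta$.

*Moments of $\delta'$ when $q=1$.* Let $d^*=|b_1^*-b_2^*|$, where $b_1^*,b_2^*$ are the first two blocks of $v^*$. Moving the first block from $b_1^*$ to $b_2^*$ shows that the two blocks of $X(v^*)$ differ by at most $\operatorname{osc}(v^*,d^*)$. By (A.5) and (A.11),
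$$e(v^*)\le C\operatorname{osc}(v^*,d^*)+\tau\le C(\eta d^*+\tau),\qquad d^*\le C(\rho+\tau+e(v^*)).$$
These constants do not depend on $\eta$, so a small $\eta$ gives $d^*\le C(\rho+\tau)$. Considering $\tau\le1+\rho$ and $\tau>1+\rho$ separately, we find
$$e(v^*)\le C\operatorname{osc}(v^*,C(1+\rho))+C\tau.$$
Lemma 2(b) gives $\|e(v^*)\|_k\le C_k\sqrt{1+\rho}$. Since $e_\rho\le\min(e,e^2/\rho)$, it follows that $\|\delta'\|_k\le C_k$.

*Integration.* Let $\gamma(r)=r_+^{q-1}f(y_0+rL^\top u)$, omitting the first factor when $q=1$. The contribution of $(y_0,u)$ to the difference in the lemma is at most
$$\Big|\mathsf E\int_\rho^{r^*}\gamma\Big|+\mathsf E\int_{r^*-\delta}^{r^*+\delta}\gamma.\tag{A.13}$$
Put $\bar\rho=1+(|y_0|+\rho)/\sqrt n$ and $\Delta=|r^*-\rho|+\delta\le C(\bar x+|s|m(v^*))$. Lemma 2 and $|s|m\le2\sqrt n$ give
$$\|\bar x\|_k\le C_k(\bar\rho\sqrt n)^{1/2},\qquad\|m(v^*)\|_k\le C_k\bar\rho^2,\qquad\|1+\Delta/\sqrt n\|_k\le C_k\bar\rho^{1/2}.$$

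Let $\Theta=n^{-(\bar p-q)/2}\bar\rho^{\,q-N}$. The function $\gamma$ is locally Lipschitz, and almost everywhere on $|r-\rho|\le\Delta$,
$$\gamma(r)+\sqrt n\,|\gamma'(r)|\le Cn^{-1/2}\Theta(1+\Delta/\sqrt n)^N.$$
When $q\ge2$, the bound for $\gamma$ also holds with the extra factor $(\rho+\Delta)/\sqrt n$.

The first term in (A.13) is at most
$$\gamma(\rho)|\mathsf E(r^*-\rho)|+C\,\mathsf E\Big[\bar x^2\sup_{|r-\rho|\le\Delta}|\gamma'(r)|\Big],$$
and $|\mathsf E(r^*-\rho)|\le C$ by Lemma 2(d). The second is at most $2\mathsf E[\delta\sup_{|r-\rho|\le\Delta}\gamma(r)]$. For its $\delta'$ part, use $\|\delta'\|_k\le C_k$ when $q=1$. When $q\ge2$, use the extra factor and
$$\delta'(\rho+\Delta)/\sqrt n\le C(\bar x^2+\bar x|s|m(v^*))/\sqrt n.$$
Hölder's inequality now bounds (A.13) by $C(1+|s|)n^{-1/2}\Theta\bar\rho^{\,3+N/2}$. Since $N>2\bar p+6$, the integral of $\Theta\bar\rho^{\,3+N/2}$ over $y_0$ and $u$ is bounded. ∎

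### A.4. Separating the linear term from the field

**Lemma 4.** *There is a probability density $\kappa$ on $\mathbb R^{\bar p}$, bounded above and below by constant multiples of $(1+|z|)^{-N}$, with the following property. Put $\kappa_k(z)=k^{-\bar p/2}\kappa(z/\sqrt k)$, and let $f_{k,j}$ be the convolution of $\kappa_k$ with the law of $\xi_1+\dots+\xi_j$. Then, for $k\ge1$ and $j\ge0$,*
$$f_{k,j}+\sqrt{k+j}\,|\nabla f_{k,j}|\le C\kappa_{k+j}.$$

*Proof.* We use classical Fourier smoothing. Choose $t_0>0$ so that the characteristic function $\varphi$ of $\xi$ satisfies $|\varphi(t)|\le e^{-|t|^2/4}$ for $|t|\le2t_0$. Let $\vartheta\ne0$ be a Schwartz function whose Fourier transform is supported in $|t|\le t_0/2$. Take $\kappa$ proportional to $(1+|\cdot|)^{-N}*|\vartheta|^2$. It has the stated size, satisfies $|\nabla\kappa|\le C\kappa$, and has Fourier support in $|t|\le t_0$. This settles $j=0$.

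For $j\ge1$, let $\chi$ be smooth, equal to one on $|t|\le t_0$ and supported in $|t|\le2t_0$. Then $f_{k,j}=\kappa_k*h_j$, where $h_j$ has Fourier transform $\chi\varphi^j$. We have $|\nabla\varphi(t)|\le|t|$, and the higher derivatives of $\varphi$ are bounded. So each derivative of $(\chi\varphi^j)(t/\sqrt j)$ is bounded by a polynomial times $e^{-|t|^2/4}$, uniformly in $j$. Fourier inversion gives
$$|h_j|+\sqrt j\,|\nabla h_j|\le C\kappa_j.$$

Finally, $\kappa_k*\kappa_j\le C\kappa_{k+j}$. For $|z|^2\le k+j$, bound the factor with the larger index by its supremum. For other $z$, use that one of the two arguments has norm at least $|z|/2$. Placing the derivative on the factor with the larger index completes the proof. ∎

**Lemma 5.** *If $Z\sim\mathsf N_q(\mu_n,I)$, then*
$$\mathsf P(Y(\hat y)\le s_0)\le\mathsf P\big(\varsigma(\nu(Z)-\rho/\sqrt n)\le0\big)+C/\sqrt n.$$

*Proof.* Let $Y^{(j)}$ be $Y$ with $X_j$ deleted. For every $y$,
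$$|Y(y)-Y^{(j)}(y)|\le\Delta_j:=\Lambda|J|\sup_{|v'-v|\le2}\frac{|X_j(v')|}{m(v)}.$$
We have $\Delta_j\le CF_j$. Splitting $|\Pi b|$ into dyadic ranges also gives
$$\Delta_j\le C|X_j(0)|+C\sum_{i\ge0}4^{-i}\omega_j(0,2^i\sqrt n).$$
By (A.1),
$$\mathsf E[F_j^k\Delta_j]\le C_k/\sqrt n.\tag{A.14}$$

Take copies $\xi_i'$ of $\xi$ and vectors $U_k$ with densities $\kappa_{k+1}$, independent of each other and of the data. For $0\le k\le j\le n$, define
$$y_{k,j}=y^\circ+U_k+\sum_{k<i\le j}\xi_i'+\sum_{i>j}\xi_i,\qquad\alpha_k=\sup_{t\ge1}t^{-3}\,\mathsf P(|Y(y_{k,k})|\le t).$$

Let $t\ge1$, and let $\phi:\mathbb R\to[0,1]$ be 1-Lipschitz and constant on each of $(-\infty,-t]$ and $[t,\infty)$. For $j>k$, put $f=f_{k+1,j-k-1}$ and $\bar y_j=y^\circ+\sum_{i>j}\xi_i$. Then
$$
\begin{aligned}
&\mathsf E\phi(Y(y_{k,j-1}))-\mathsf E\phi(Y(y_{k,j}))\\
&\quad=\mathsf E\int\big[\phi\circ Y-\phi\circ Y^{(j)}\big](z+\bar y_j)\,\big[f(z-\xi_j)-f(z-\xi_j')\big]\,dz.
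\end{aligned}\tag{A.15}
$$
The inserted term has mean zero, because $\xi_j$ and $\xi_j'$ have the same law and are independent of $(Y^{(j)},\bar y_j)$.

The first bracket is at most $\Delta_j1\{|Y^{(j)}(z+\bar y_j)|\le t+\Delta_j\}$ in absolute value. By Lemma 4, the second is at most
$$Cj^{-1/2}(1+|\xi_j|+|\xi_j'|)^{N+1}\kappa_{j+1}(z).$$
The variable $Y^{(j)}(y_{j,j})$ is independent of $(w_j,\xi_j')$, and $\mathsf P(\Delta_j\le C)\ge1/2$. Hence, for $t'\ge1$,
$$\mathsf P(|Y^{(j)}(y_{j,j})|\le t')\le2(t'+C)^3\alpha_j.$$
Condition on $(w_j,\xi_j')$ and use (A.14). This bounds (A.15) by $Ct^3\alpha_j/\sqrt{nj}$, so
$$|\mathsf E\phi(Y(y_{k,k}))-\mathsf E\phi(Y(y_{k,n}))|\le Ct^3\sum_{j>k}\frac{\alpha_j}{\sqrt{nj}}.\tag{A.16}$$

The vector $y_{k,n}$ is independent of the data. By Lemma 4 and $|y^\circ|\le C\sqrt n$, Lemma 3 applies to it. Using that lemma at $s=\pm(t+1)$ gives $\mathsf P(|Y(y_{k,n})|<t+1)\le Ct^3/\sqrt n$. Now apply (A.16), with $t+1$ in place of $t$, to a function $\phi$ equal to one on $[-t,t]$ and zero outside $(-t-1,t+1)$. We obtain
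$$\alpha_k\le\frac C{\sqrt n}+C\sum_{j>k}\frac{\alpha_j}{\sqrt{nj}}.$$
Since $\sum_{j\le n}(nj)^{-1/2}\le2$, backward induction gives
$$\alpha_k\le\frac C{\sqrt n}\prod_{j>k}\Big(1+\frac C{\sqrt{nj}}\Big)\le\frac{C'}{\sqrt n}.$$

Next take $\phi$ equal to one below $s_0$ and zero above $s_0+1$. By (A.16) and Lemma 3,
$$\mathsf P(Y(\hat y+U_0)\le s_0)\le\mathsf P(\varsigma(\nu(Ly_{0,n})-\rho)\le0)+C/\sqrt n.$$

To remove $U_0$, recall that it is independent of the data and that $|Y(\hat y+U_0)-Y(\hat y)|\le C|U_0|$. Restricting to $|U_0|\le1$ and using the bound on $\alpha_0$ gives $\mathsf P(|Y(\hat y)|\le t)\le Ct^3/\sqrt n$ for $t\ge1$. Removing $U_0$ therefore changes the left side by at most
$$\mathsf P(|Y(\hat y)|\le|s_0|+C|U_0|)\le C\,\mathsf E(1+|U_0|)^3/\sqrt n\le C/\sqrt n.$$

Finally, the $L\xi_i'$ are independent and identically distributed, with mean zero and identity covariance. Their normalized sum satisfies the normal approximation over convex sets with error at most $Cq^{1/4}\mathsf E|L\xi|^3/\sqrt n$ (Bentkus, 2003). Apply this conditionally on $U_0$. A shift by $LU_0/\sqrt n$ changes standard normal probabilities by at most $|U_0|/\sqrt n$, and $Ly^\circ/\sqrt n=\mu_n$. ∎

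### A.5. Conclusion

Let $x\ge0$ and $\rho=\sqrt{nx}$, and write $\hat d=C_1(e_\rho(\hat v)+m(\hat v))$. By (A.10) and Lemma 5, for both signs $\varsigma$,
$$\mathsf P\big(\varsigma(\nu(R\hat v)-\rho)\le\hat d\big)\le\mathsf P\big(\varsigma(\nu(Z)-\sqrt x)\le0\big)+C/\sqrt n.\tag{A.17}$$
By (A.7), on $\mathcal E$,
$$\{|R\hat v|>\rho+\hat d\}\subset\{T>x\}\subset\{|R\hat v|\ge\rho-\hat d\}.$$
For $q\ge2$, (A.17) gives $\mathsf P(T>x)=\mathsf P(|Z|^2>x)+O(n^{-1/2})$.

For $q=1$, (A.17) also holds with $(-R,-Z)$ in place of $(R,Z)$. The first event above is the disjoint union of the events $\{\pm R\hat v>\rho+\hat d\}$. The last is the union of the events $\{\pm R\hat v\ge\rho-\hat d\}$. So the same estimate follows. Negative $x$ is covered by monotonicity and the case $x=0$. This proves Proposition 1. ∎

For Remark 4 we may assume that $\varepsilon_n$ is small. The right side of (A.6) then gains a term $C\varepsilon_n|R\hat v|^2$. Thus, on $\mathcal E$, $T=(1+\epsilon)T'$, where $|\epsilon|\le C\varepsilon_n$ and $T'$ satisfies (A.6). The argument above applies to $T'$. Since $\mu_n$ is bounded, rescaling $|Z|^2$ by $1\pm C\varepsilon_n$ changes its distribution function by $O(\varepsilon_n)$.

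## Appendix B. Proof of Proposition 2

The score is bounded, and it changes within distance $\delta$ of a given $\beta$ with probability at most $2q\delta$. Also $\mathsf E\psi(w,\beta)=-4\beta$ near zero. The first order conditions hold exactly, and Hoeffding's inequality gives the consistency requirement. Thus A1–A4 hold.

Put $Z_n=|D_1|/\sqrt n$. This variable has bounded moments of every order and converges in law to $|Z|$, where $Z\sim\mathsf N(0,1)$. The beta moments in (3) give
$$\mathsf E(T_1\mid D_1)=\frac{|D_1|(|D_1|+1)}{n+|D_1|+2}=Z_n^2+\frac{Z_n-Z_n^3}{\sqrt n}+O\Big(\frac{1+Z_n^4}n\Big),$$
$$\operatorname{var}(T_1\mid D_1)=\frac{2Z_n^3}{\sqrt n}+O\Big(\frac{1+Z_n^4}n\Big).$$
We have $\mathsf EZ_n^2=1$, $\mathsf E|Z|=\sqrt{2/\pi}$ and $\mathsf E|Z|^3=2\sqrt{2/\pi}$. Independence of the coordinates now gives the last two assertions.

A beta law with both parameters at least one has kurtosis at most nine. The conditional third absolute central moment of $T_1$ is therefore $O((1+Z_n^6)n^{-3/4})$. Taylor's formula yields
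$$\mathsf Ee^{-T_1}=\mathsf Ee^{-Z_n^2}+n^{-1/2}\,\mathsf E\big[(2Z_n^3-Z_n)e^{-Z_n^2}\big]+O(n^{-3/4}).$$
Random signs match the first three normal moments, so Lindeberg replacement gives $\mathsf Ee^{-Z_n^2}=3^{-1/2}+O(1/n)$. The second expectation converges to
$$\sqrt{2/\pi}\int_0^\infty(2z^3-z)e^{-3z^2/2}\,dz=\tfrac19\sqrt{2/\pi}.$$
Taking the $q$th power,
$$\sqrt n\,\big(\mathsf Ee^{-BF_k}-3^{-q/2}\big)\to q\,3^{-(q+3)/2}\sqrt{2/\pi}.$$
Since $BF_k\ge0$, the difference in parentheses equals
$$\int_0^\infty e^{-x}\{\mathsf P(BF_k\le x)-\mathsf P(\chi_q^2\le x)\}\,dx,$$
which is at most the Kolmogorov distance. ∎

## References

Anastasiou, A., Reinert, G., 2020. Bounds for the asymptotic distribution of the likelihood ratio. The Annals of Applied Probability 30, 608-643.

Bentkus, V., 2003. On the dependence of the Berry–Esseen bound on dimension. Journal of Statistical Planning and Inference 113, 385-402.

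Bentkus, V., Bloznelis, M., Götze, F., 1997. A Berry–Esséen bound for M-estimators. Scandinavian Journal of Statistics 24, 485-502.

Bousquet, O., Elisseeff, A., 2002. Stability and generalization. Journal of Machine Learning Research 2, 499-526.

Burkholder, D.L., 1973. Distribution function inequalities for martingales. The Annals of Probability 1, 19-42.

Clarke, F.H., 1983. Optimization and Nonsmooth Analysis. Wiley, New York.

Crudu, F., Osorio, F., 2020. Bilinear form test statistics for extremum estimation. Economics Letters 187, 108885.

De Angelis, D., Hall, P., Young, G.A., 1993. Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. Journal of the American Statistical Association 88, 1310-1316.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A., 2015. Preserving statistical validity in adaptive data analysis. Proceedings of the 47th ACM Symposium on Theory of Computing, 117-126.

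Franguridi, G., Gafarov, B., Wüthrich, K., 2020. Bias correction for quantile regression estimators. arXiv:2011.03073.

Gárate, A., Osorio, F., Crudu, F., 2026. An invariant modification of the bilinear form test. arXiv:2602.05592.

He, X., Shao, Q.-M., 1996. A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. The Annals of Statistics 24, 2608-2630.

Huber, P.J., 1967. The behavior of maximum likelihood estimates under nonstandard conditions. Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability 1, 221-233.

Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S., Shenfeld, M., 2020. A new analysis of differential privacy's generalization guarantees. Proceedings of the 11th Innovations in Theoretical Computer Science Conference.

Kiefer, J., 1967. On Bahadur's representation of sample quantiles. The Annals of Mathematical Statistics 38, 1323-1342.

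McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. Proceedings of the 48th IEEE Symposium on Foundations of Computer Science, 94-103.

Pfanzagl, J., 1973. The accuracy of the normal approximation for estimates of vector parameters. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 25, 171-198.

Portnoy, S., 2012. Nearly root-$n$ approximation for regression quantile processes. The Annals of Statistics 40, 1714-1736.

Reiss, R.-D., 1974. On the accuracy of the normal approximation for quantiles. The Annals of Probability 2, 741-744.

Shao, Q.-M., Zhang, Z.-S., 2022. Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. Bernoulli 28, 1548-1576.

Terrell, G.R., 2002. The gradient statistic. Computing Science and Statistics 34, 206-215.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

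Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J., 2013. Gradient statistic: Higher-order asymptotics and Bartlett-type correction. Electronic Journal of Statistics 7, 43-61.
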